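# Dynamic Regret of Virtual-Queue-Based Online Convex Optimization: A Short Proof by Projection onto a Segment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the regret guarantee for the prediction-free microgrid dispatch algorithm of Qi, Huang, Fan and Xu. We give a short, self-contained proof of their bound $\mathcal O(T^c(1+P_x)^{1-\kappa}+T^{1-c}(1+P_x)^{\kappa})$ for the same algorithm and all admissible parameters. Each penalized update is the projection of a plain gradient step onto a segment that ends at the comparator. This observation removes the virtual queue from the analysis, and one telescoping sum then accounts for the moving comparator, the decreasing step sizes and the expert weights. The proof needs no subgradients of the constraints, no three-point inequality and no summation by parts. It applies unchanged to quasiconvex constraints, for which the three-point inequality is false.

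## Highlights

- A complete proof of the dynamic regret bound with no imported lemma
- The virtual queue eliminated by a nearest-point argument on a segment
- One potential for both the decision and the weight of an expert
- Explicit constants under weaker hypotheses

## 1. Introduction

### 1.1 Background and motivation

A microgrid operator often has to commit to a dispatch before renewable output and load are known. Online convex optimization (OCO) models this situation: the cost and constraints of a period are revealed only after its decision. Qi et al. [1] dispatch hybrid hydrogen-battery storage with a virtual-queue-based OCO algorithm (VQB-OCO). Their main theorem bounds its dynamic regret in terms of the horizon $T$ and the path length $P_x$ of the optimal decisions. Our purpose is to prove that theorem with as little machinery as possible.

### 1.2 Literature review

Path-length bounds originate with Zinkevich's analysis of projected gradient descent [2]. Zhang, Lu and Zhou [3] reach the optimal order $\sqrt{T(1+P_x)}$ by running exponential weights over a geometric grid of constant step sizes; see [4] for a textbook account. A recent reduction obtains dynamic regret from switching regret [5]. These results concern algorithms without a virtual queue.

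Yi et al. [6] combine the scheme of [3] with clipped constraints and virtual queues, for a fixed constraint function. Their algorithm is the closest predecessor of VQB-OCO. Time-varying constraints are treated in [1] and in the related dispatch papers [7, 8]. The proof in [1, Appendix B] has fifteen numbered displays and imports a mirror-step lemma from [9] and a regret lemma from [3]. The most economical related analysis we know is that of Wang, Yan and Liu [10]. They already observe that only the sign of the queue matters for regret. Their per-period estimate has the three-point form (see (8) below): it carries the penalty at the new iterate, which is discarded afterwards.

Our argument draws on several classical ideas. Everett [11] noted that a penalized minimizer also solves a constrained problem. Garber [12] uses the fact that gradient descent tolerates any correction that does not increase the distance to the comparator. For convex penalties, this distance property can also be deduced from the nonexpansiveness of proximal maps [13]. The chord bound for the exponential is Hoeffding's [14]. Logarithmic weights and squared distances are standard potentials [15, 16], and the final choice of an expert follows [3].

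### 1.3 Research gap

Table 1 compares the analyses. Two features of the constrained proofs turn out to be unnecessary.

(1) They estimate the penalty at the new iterate, although the regret bound does not contain it.

(2) They bound the regret of an expert and the regret against that expert separately, and the first bound needs correction terms whenever the step size changes.

**Table 1.** Ingredients of the regret analyses.

| Reference | Constraints $g_t$ | Decision update | Decreasing step sizes | Expert weights |
|---|---|---|---|---|
| [3] | None | Projection inequality | Not treated | Separate regret lemma |
| [1] | Convex | Subgradients of $[g_t]_+$, mirror-step lemma, Young's inequality | Summation by parts | Lemma imported from [3] |
| [10] | Convex | Three-point estimate | Correction terms | Separate corollary |
| This paper | Quasiconvex | Nearest point of a segment | Sign of one quantity | Same potential as the decision |

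### 1.4 Contributions

The algorithm and the rate are those of [1]. Our contribution is the proof.

**(1) Removal of the queue:** The penalty cannot increase as one moves from the new iterate towards a feasible comparator. The update is therefore a projection onto that segment, whatever the queue may be.

**(2) One telescoping sum:** We measure the progress of an expert by a nonnegative quantity that already includes the comparator's movement. Decreasing the step size then costs nothing. Adding the expert's log-weight cancels its decision from the one-period estimate, which leaves the regret of the algorithm itself.

**(3) Weaker hypotheses:** The argument needs no bound on the constraints or their subgradients, and no upper bound on the learning-rate constant $\gamma_0$.

### 1.5 Paper organization

Section 2 sets up the problem. Section 3 states the algorithm and the theorem. Section 4 examines the hypotheses on two examples, and Section 5 concludes. The whole proof is in Appendix A.

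## 2. Problem formulation

In each period $t=1,\dots,T$, the operator chooses $x_t\in X\subset\mathbb R^n$. A cost $f_t:X\to\mathbb R$ and a constraint function $g_t:X\to\mathbb R^m$ are then revealed. Norms are Euclidean. Vector inequalities and the positive part $[\cdot]_+$ are taken componentwise.

A *feasible comparator* is a sequence $y_1,\dots,y_T\in X$ with $g_t(y_t)\le0$ for every $t$. The dynamic regret and the path length are

$$
\mathrm{Reg}=\sum_{t=1}^T\big[f_t(x_t)-f_t(y_t)\big],\qquad P_x=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|.
$$

The benchmark of [1], the global optimum of the constrained problem, is one such sequence.

## 3. Virtual-queue-based online optimization

### 3.1 VQB-OCO algorithm

The algorithm maintains $M$ experts. Expert $i$ starts from any $x_{i,1}\in X$, with queue $Q_{i,0}=0$ and weight $\rho_{i,1}=(M+1)/[i(i+1)M]$. These weights sum to one. In period $t$ the algorithm plays

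$$
x_t=\sum_{j=1}^M\rho_{j,t}\,x_{j,t}, \tag{1}
$$

receives a subgradient $v_t$ of $f_t$ at $x_t$, and updates every expert by

$$
Q_{i,t}=Q_{i,t-1}+\beta_{i,t}[g_t(x_t)]_+, \tag{2}
$$

$$
x_{i,t+1}=\arg\min_{x\in X}\Big\{\alpha_{i,t}\langle v_t,x\rangle+\alpha_{i,t}\beta_{i,t}\big\langle Q_{i,t},[g_t(x)]_+\big\rangle+\|x-x_{i,t}\|^2\Big\}, \tag{3}
$$

$$
\rho_{i,t+1}=\frac{\rho_{i,t}\,e^{\gamma\langle v_t,\,x_t-x_{i,t}\rangle}}{\sum_{j=1}^M\rho_{j,t}\,e^{\gamma\langle v_t,\,x_t-x_{j,t}\rangle}}. \tag{4}
$$

**Remark 1 (Notation).** These are the updates of [1, Algorithm 1] with the time index shifted by one. We write $M$ throughout for the number of experts, attach the expert index to $\beta$ in (2), and make the domain in (3) explicit. The state-of-charge reference of [1] enters only through $f_t$ and $g_t$.

### 3.2 Regret guarantee

The hypotheses of [1] are the following, with positive constants $D$, $F$ and $G$.

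*Assumption 1.* $X$ is closed and convex with diameter at most $D$. Each $f_t$ and each component of $g_t$ is convex.

*Assumption 2.* For all $t$ and all $x,y\in X$, we have $|f_t(x)-f_t(y)|\le F$ and $\|g_t(x)\|\le F$.

*Assumption 3.* On $X$, both $f_t$ and $g_t$ have subgradients, of norm at most $G$. In particular, $\|v_t\|\le G$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $c\in(0,1)$, $\kappa\in[0,1)$ and $\alpha_0,\beta_0,\gamma_0>0$, and set*

$$
M=\lfloor\kappa\log_2(1+T)\rfloor+1,\quad \alpha_{i,t}=\frac{\alpha_02^{i-1}}{t^c},\quad \beta_{i,t}=\frac{\beta_0}{\sqrt{\alpha_{i,t}}},\quad \gamma=\frac{\gamma_0}{T^c}. \tag{5}
$$

*Then, for every $T\ge1$ and every feasible comparator, with $p=1+P_x/D$,*

$$
\mathrm{Reg}\le T^c\left[\frac{4D^2}{\alpha_0}\,p^{1-\kappa}+\frac{2}{\gamma_0}\ln(2+\kappa\log_2p)\right]+T^{1-c}\left[\frac{\alpha_0G^2}{4(1-c)}\,p^{\kappa}+\frac{\gamma_0G^2D^2}{2}\right]. \tag{6}
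$$

*In particular, with a constant depending only on $D,G,c,\kappa,\alpha_0,\gamma_0$,*

$$
\mathrm{Reg}=\mathcal O\big(T^c(1+P_x)^{1-\kappa}+T^{1-c}(1+P_x)^{\kappa}\big). \tag{7}
$$

This contains [1, Theorem 1], which asserts (7) for $\kappa\le c$ and a restricted range of $\gamma_0$. Taking $\kappa=c=1/2$ gives the order $\sqrt{T(1+P_x)}$ of [3, 6]. Appendix A gives the proof.

**Remark 2 (Constraint violation).** The wording of [1, Theorem 1] also names a quantity "Vio". That paper neither defines it nor states a bound for it, and its conclusion leaves constraint violations to later work. The assertion of the theorem is (7).

**Remark 3 (What the proof uses).** The queue enters only through $Q_{i,t}\ge0$. The constraints enter only through $g_t(y_t)\le0$ and quasiconvexity: on any segment, each component of $g_t$ is at most the larger of its two endpoint values. Hence (6) holds for every nonnegative queue rule and for all continuous constraints with quasiconvex components, with any choice of minimizer in (3). Continuity only ensures that a minimizer exists. Assumption 2 and the subgradients of $g_t$ are not needed.

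## 4. Case studies

### 4.1 A quasiconvex penalty

Let $z$ minimize $H(x)=h(x)+\|x-w\|^2$ over $X$. For convex $h$, the three-point inequality states that

$$
H(z)+\|z-y\|^2\le H(y)\qquad\text{for all }y\in X. \tag{8}
$$

Now take $X=[0,1]$, $w=1$, $y=0$ and the quasiconvex penalty $h(x)=\min\{x,1/2\}$. We have $H\ge3/4$ on $[0,1/2]$, and $H$ decreases to $1/2$ on $[1/2,1]$, so $z=1$. Inequality (8) would read $3/2\le1$. The inequality that we use, $\|z-y\|\le\|w-y\|$, still holds. Thus the segment argument does not contain (8) in disguise.

### 4.2 An infeasible comparator

Feasibility of the comparator is used implicitly in [1, Appendix B], where a term containing $[g_t(y_t)]_+$ is dropped. It cannot be omitted. Take

$$
X=[0,1],\quad f_t(x)=-x,\quad g_t(x)=x,\quad \kappa=0,\quad \alpha_0=\beta_0=2,\quad x_1=1.
$$

There is one expert, and $\beta_{1,t}Q_{1,t}\ge2$ for all $t$. The first update minimizes $2x+(x-1)^2$, so $x_2=0$, and all later decisions stay at $0$. The infeasible sequence $y_t\equiv1$ has $P_x=0$ and gives $\mathrm{Reg}=T-1$.

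## 5. Conclusion

We have given an elementary proof of the dynamic regret bound of VQB-OCO at full strength. It shows that:

(1) Relative to a feasible comparator, the penalized update is an ordinary projected gradient step.

(2) Up to second-order terms, regret in a period forces each expert either to approach the comparator or to gain weight, and both kinds of progress are limited.

(3) The queue rule can be redesigned to control constraint violations without repeating the regret analysis.

## Appendix A. Proof of Theorem 1

Fix an expert $i$, and write $z_t=x_{i,t}$ and $\alpha_t=\alpha_{i,t}$. Apply the updates also at $t=T$, and adopt the conventions $y_{T+1}=y_T$ and $\alpha_{T+1}=\alpha_T$. None of this affects $x_1,\dots,x_T$.

**Step 1: The decision.** Put $w=z_t-\frac12\alpha_tv_t$. Completing the square in (3) shows that $z_{t+1}$ minimizes

$$
\|x-w\|^2+\alpha_t\beta_{i,t}\big\langle Q_{i,t},[g_t(x)]_+\big\rangle
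$$

over $X$. Since $g_t(y_t)\le0$, every $x$ on the segment from $z_{t+1}$ to $y_t$ satisfies $[g_t(x)]_+\le[g_t(z_{t+1})]_+$. As $Q_{i,t}\ge0$, no such $x$ has a larger penalty than $z_{t+1}$, so none is closer to $w$. Thus $z_{t+1}$ is the point of the segment nearest to $w$. This gives $\langle w-z_{t+1},\,y_t-z_{t+1}\rangle\le0$, and therefore

$$
\|z_{t+1}-y_t\|^2\le\|w-y_t\|^2\le\|z_t-y_t\|^2-\alpha_t\langle v_t,z_t-y_t\rangle+\tfrac14\alpha_t^2G^2. \tag{A.1}
$$

**Step 2: The weight.** Put $b=\gamma GD$. The exponents in (4) lie in $[-b,b]$, and by (1) their mean under the weights $\rho_{j,t}$ is zero. On this interval $e^s$ lies below its chord $\cosh b+(s/b)\sinh b$. The denominator of (4) is therefore at most $\cosh b\le e^{b^2/2}$, so

$$
\frac1\gamma\ln\frac{\rho_{i,t+1}}{\rho_{i,t}}\ge\langle v_t,x_t-z_t\rangle-\tfrac12\gamma G^2D^2. \tag{A.2}
$$

**Step 3: The potential.** Define

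$$
R_t=D^2+2D\sum_{s<t}\|y_{s+1}-y_s\|-\|z_t-y_t\|^2,\qquad \Phi_t=\frac{R_t}{\alpha_t}+\frac{\ln\rho_{i,t}}{\gamma}.
$$

Then $0\le R_t\le D^2+2DP_x\le2D^2p$. The map $y\mapsto\|z_{t+1}-y\|^2$ is $2D$-Lipschitz on $X$, so

$$
R_{t+1}-R_t\ge\|z_t-y_t\|^2-\|z_{t+1}-y_t\|^2.
$$

Also $R_{t+1}/\alpha_{t+1}\ge R_{t+1}/\alpha_t$, because $R_{t+1}\ge0$ and $\alpha_{t+1}\le\alpha_t$. When we insert (A.1) and (A.2), the point $z_t$ cancels:

$$
\Phi_{t+1}-\Phi_t\ge\langle v_t,x_t-y_t\rangle-\tfrac14\alpha_tG^2-\tfrac12\gamma G^2D^2.
$$

By convexity, $\langle v_t,x_t-y_t\rangle\ge f_t(x_t)-f_t(y_t)$. Summing over $t$, and using $R_1\ge0$ and $\rho_{i,T+1}\le1$, we obtain

$$
\mathrm{Reg}\le\frac{2D^2p}{\alpha_T}+\frac1\gamma\ln\frac1{\rho_{i,1}}+\frac{G^2}4\sum_{t=1}^T\alpha_t+\frac{\gamma G^2D^2T}{2}. \tag{A.3}
$$

**Step 4: The parameters.** Take $i=\lfloor\kappa\log_2p\rfloor+1$. Since $1\le p\le T$, we have $1\le i\le M$. Moreover,

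$$
\tfrac12p^\kappa\le2^{i-1}\le p^\kappa,\qquad \frac1{\rho_{i,1}}\le(i+1)^2\le(2+\kappa\log_2p)^2,\qquad \sum_{t=1}^Tt^{-c}\le\frac{T^{1-c}}{1-c}.
$$

Substituting these bounds and (5) into (A.3) gives (6), term by term. Since $\kappa<1$, the logarithm in (6) is $\mathcal O(p^{1-\kappa})$. Together with $1\le p^\kappa$ and $p\le\max\{1,1/D\}(1+P_x)$, this gives (7). $\blacksquare$

## References

[1] N. Qi, K. Huang, Z. Fan, B. Xu. Long-term energy management for microgrid with hybrid hydrogen-battery energy storage: A prediction-free coordinated optimization framework. arXiv:2407.21698, 2024.

[2] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[3] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018. arXiv:1810.10815.

[4] F. Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213, Section 14.1.2.

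[5] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[6] X. Yi, X. Li, T. Yang, L. Xie, T. Chai, K. H. Johansson. Regret and cumulative constraint violation analysis for online convex optimization with long term constraints. ICML, 2021. arXiv:2106.05135.

[7] K. Huang, L. Cheng, N. Qi, D. W. Gao, A. Mujeeb, Q. Guo. Prediction-free coordinated dispatch of microgrid: A data-driven online optimization approach. arXiv:2407.03716, 2024.

[8] N. Qi, Y. Baker, B. Xu. Online convex optimization for coordinated long-term and short-term isolated microgrid dispatch. arXiv:2507.02636, 2025.

[9] X. Yi, X. Li, L. Xie, K. H. Johansson. Distributed online convex optimization with time-varying coupled inequality constraints. IEEE Transactions on Signal Processing 68, 2020.

[10] J. Wang, B. Yan, Y. Liu. Doubly-bounded queue for constrained online learning: Keeping pace with dynamics of both loss and constraint. arXiv:2412.10703, 2024.

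[11] H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. Operations Research 11, 1963.

[12] D. Garber. Efficient online linear optimization with approximation algorithms. arXiv:1709.03093, 2017.

[13] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bulletin de la Société Mathématique de France 93, 1965.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 1963.

[15] Y. Freund, R. E. Schapire. Adaptive game playing using multiplicative weights. Games and Economic Behavior 29, 1999.

[16] N. Bansal, A. Gupta. Potential-function proofs for gradient methods. Theory of Computing 15(4), 2019.
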